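# Beyond Strict Constraint Qualifications: A Sharp Łojasiewicz Threshold for Leaving Non-Stationary Feasible Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

A strict constraint qualification turns the points that satisfy a sequential optimality condition into Karush-Kuhn-Tucker (KKT) points. We show that it always implies Abadie's condition, whatever stopping criterion defines the sequential condition, and we study how far algorithms can go beyond this limit. Suppose that, at a feasible point, the constraints have Lipschitz derivatives of order $p$, the infeasibility satisfies a Łojasiewicz inequality with parameter $\gamma\le 1/2$, and the edges of the linearized cone have contact of order $\nu\ge1$ with the feasible set. If $(p+1)\gamma\nu>1$, a point that admits feasible first-order descent can be left with a number of evaluations that is polynomial in the local constants and independent of the number of variables. If $(p+1)\gamma\nu\le1$, every randomized algorithm needs exponentially many evaluations in the worst case, even under Guignard's condition.

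The upper bound is attained by adding trial points to an Augmented Lagrangian method. For $p=1$ these points come from convex quadratic programs. On complementarity problems with piecewise error bounds, the feasible limit points are then KKT under Guignard's condition, although the method ignores the complementarity structure. For analytic constraints, a version of increasing order, which solves nonconvex polynomial subproblems globally, has B-stationary feasible limit points without any constraint qualification.

**Key words:** Constrained optimization, Strict constraint qualifications, Guignard's condition, B-stationarity, Łojasiewicz inequality, Evaluation complexity.

## 1 Introduction

This paper deals with the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\ g(x)\le 0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^l$ are continuously differentiable.

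Global convergence proofs for (1.1) usually have two steps. One shows that feasible limit points satisfy a sequential optimality condition, and then a strict constraint qualification yields KKT. Andreani, Martínez, Ramos and Silva [5, 6] found the weakest strict constraint qualifications for the conditions AKKT, AGP, CAKKT, SAKKT and LAGP, and proved that all of them imply Abadie's condition. For Augmented Lagrangian methods the theory was sharpened in [2, 3, 4].

Behind this work lies a question about algorithms: how little may be assumed about the constraints if limit points are to be KKT? By the theorem of Gould and Tolle [14], Guignard's condition is the most one can hope for. It suffices for any method whose limit points are B-stationary, that is, admit no tangent descent direction. Exhaustive global search has this property, at exponential cost. Birgin and Martínez [8] recently observed that they know of no method that guarantees B-stationarity without constraint qualifications, even for smooth problems.

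We answer the question in terms of three local parameters: the order $p$ of smoothness of the constraints, a Łojasiewicz parameter $\gamma\in(0,1/2]$ of the infeasibility, and the order $\nu\ge1$ of contact between the feasible set and the edges of the linearized cone. The value $\nu=1$ imposes no restriction. Our results are the following.

1. Every strict constraint qualification, for every stopping criterion, implies Abadie's condition (Theorem 6.1).
2. An Augmented Lagrangian method with additional trial points passes this limit. Its feasible limit points are B-stationary if $(p+1)\gamma>1$, and KKT under a contact condition on the edges otherwise (Theorem 4.4). With models of increasing order, they are B-stationary for all analytic constraints (Corollary 4.5). For $p=1$ the trial points require only convex quadratic programs. For $p\ge2$ each also requires the global solution of one nonconvex polynomial subproblem.
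3. Leaving a point that admits feasible first-order descent takes polynomially many evaluations if $(p+1)\gamma\nu>1$. Otherwise it takes exponentially many in the worst case, for every algorithm (Theorem 5.1). Moreover, approximating a KKT point is NP-hard even if Abadie's condition holds at every feasible point (Theorem 5.2).
4. For mathematical programs with complementarity constraints (MPCC) with locally Lipschitz gradients and piecewise error bounds, the method with $p=1$ has strongly stationary feasible limit points under Guignard's condition, in particular under MPCC-LICQ (Theorem 6.2).

The closest earlier results need explicit knowledge of the geometry. Levin, Kileel and Boumal [19] showed that approximately stationary points may converge to non-stationary ones. Olikier and Waldspurger [23] proved that projected gradient descent nevertheless has B-stationary limit points, given exact projections onto the feasible set. Our treatment of the case $(p+1)\gamma>1$ follows their idea with approximate projections.

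For MPCC, the usual Augmented Lagrangian method guarantees only C-stationarity under MPCC-LICQ [16]. B-stationarity is obtained in [22] through combinatorial subproblems. It is obtained in [8], under MPCC-LICQ, by inserting swaps corrected by Newton steps into an Augmented Lagrangian method. Our outer scheme resembles that of [8], but it is not told which constraints are complementary.

Several tools are borrowed. Moving along edges comes from pivoting methods [12], and restoring after a tangent step from Inexact Restoration [20]. Regularized Taylor models are treated in [11], and the length estimate in Lemma 4.1 is of the type used in [10]. That a Łojasiewicz exponent determines which Taylor polynomial describes a zero set goes back to Kuo [18]. Hiding a perturbation from an algorithm is a classical device [21].

Section 2 presents a motivating example and Section 3 the background. The method is analyzed in Section 4 and the threshold is proved in Section 5. Section 6 relates our hypotheses to known constraint qualifications, and Section 7 contains final remarks.

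**Notation**

The Euclidean norm is $\|\cdot\|$, and $\mathbb B(x,r)$ is a closed ball. The polar of a cone $C$ is $C^\circ$, and $P_C$ is the projection onto a closed convex set $C$. We gather the constraints in $c=(h,-h,g):\mathbb R^n\to\mathbb R^q$, $q\ge 1$, so that the feasible set is $\Omega=\{x:c(x)\le0\}$. The infeasibility is $\varphi(x)=\max\{0,c_1(x),\dots,c_q(x)\}$. The tangent, regular normal and limiting normal cones $T_\Omega$, $\widehat N_\Omega$ and $N_\Omega$ are those of [25].

## 2 Example: A point accepted by every sequential optimality condition

By a *stopping criterion* we mean any rule that assigns a set $S_\varepsilon\subset\mathbb R^n$ of accepted points to each problem (1.1) and each $\varepsilon>0$. The associated condition holds at $x^*\in\Omega$ if there are $\varepsilon_k\to0$ and $x^k\in S_{\varepsilon_k}$ with $x^k\to x^*$. It is a *sequential optimality condition* if it holds at every local minimizer of every problem. All the conditions in [6] have this form. A diagonal argument shows that

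$$\text{a limit of local minimizers satisfies every sequential optimality condition.} \tag{2.1}$$

Now consider

$$\text{Minimize } (x_2-1)^2\ \text{ subject to }\ -x_1\le0,\ -x_2\le0,\ x_1x_2\le0. \tag{2.2}$$

Each point $(a,0)$ with $a>0$ is a local minimizer. By (2.1), the origin satisfies every sequential optimality condition. Guignard's condition holds there, but KKT does not.

Thus a method that is repelled by the origin must be willing to leave nearby local minimizers. The example also suggests where to go. The linearized cone at the origin is the non-negative quadrant. Its interior directions are not tangent to $\Omega$, but its two edges are, and $f$ decreases along one of them.

## 3 Definitions and basic results

Fix $x^*\in\Omega$. Write $J=\{j:c_j(x^*)=0\}$, $a_j=\nabla c_j(x^*)$, $b=\sum_{j\in J}a_j$, $w=-\nabla f(x^*)$ and $T=T_\Omega(x^*)$. Thus $d\in T$ means that $\liminf_{t\downarrow0}\operatorname{dist}(x^*+td,\Omega)/t=0$. For $Z\subset J$ let

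$$F_Z=\{d:\ \langle a_j,d\rangle\le0\ \ (j\in J),\quad \langle a_j,d\rangle=0\ \ (j\in Z)\}.$$

These are the faces of the *linearized cone* $L=F_\emptyset$, whose lineality space is $E=F_J$. We always have $T\subset L$. The point $x^*$ is KKT if $w\in L^\circ$ and *B-stationary* if $w\in T^\circ$. Abadie's condition is $T=L$, and Guignard's is $T^\circ=L^\circ$.

By Hoffman's lemma [15], there is $H\ge1$ such that, for all $Z\subset J$ and $d\in\mathbb R^n$,

$$\operatorname{dist}(d,F_Z)\le H\max\Big\{0,\ \max_{j\in J}\langle a_j,d\rangle,\ \max_{j\in Z}\,(-\langle a_j,d\rangle)\Big\}. \tag{3.1}$$

**Definition 3.1.** An *edge* is a face of $L$ of dimension at most $\dim E+1$. Its elements are *edge directions*.

The set $\Pi=\{d\in L\cap E^\perp:\langle b,d\rangle=-1\}$ is a polytope, possibly empty, that generates the cone $L\cap E^\perp$. The edges are $E$ and the sets $E+\mathbb R_+d$, where $d$ is a vertex of $\Pi$.

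**Proposition 3.1.** *If all edges lie in $T$, Guignard's condition holds. The converse is true when $T+E\subset T$, in particular when $L$ is pointed.*

*Proof.* Guignard's condition says that $L$ is the closed convex hull of $T$. Since $L$ is the convex hull of its edges, the first claim follows. If $T+E\subset T$, the closed convex hull of $T$ is the sum of $E$ and the cone generated by the compact set $\operatorname{conv}(T\cap\Pi)$. It equals $L$ only if $\operatorname{conv}(T\cap\Pi)=\Pi$. Then $T$ contains the vertices of $\Pi$, and so all edges. □

The *slope* of $\varphi$ at an infeasible point $x$ is

$$s(x)=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla c_j(x):c_j(x)=\varphi(x)\}\big).$$

By the Cauchy-Schwarz inequality,

$$\langle\nabla c_j(x),\xi\rangle\le-\varphi(x)\ \text{ whenever } c_j(x)=\varphi(x)\quad\Longrightarrow\quad s(x)\ge\varphi(x)/\|\xi\|. \tag{3.2}$$

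**Definition 3.2.** Let $p\ge1$ be an integer and $\gamma\in(0,1/2]$. The constraints are of *type $(p,\gamma)$* at $x^*$ if there are $r,\kappa\in(0,1]$ such that $c$ has Lipschitz derivatives of order $p$ on $B=\mathbb B(x^*,r)$ and

$$s(x)\ge\kappa\,\varphi(x)^{1-\gamma}\quad\text{for all }x\in B\setminus\Omega. \tag{3.3}$$

The point $x^*$ is *edge-regular* if the constraints are of type $(1,1/2)$ and all edges lie in $T$.

Near $x^*$, (3.3) becomes weaker as $\gamma$ decreases. It is not a constraint qualification. By [9, Theorem 3.1], a continuous subanalytic function satisfies such an inequality, for some $\gamma>0$, near each of its critical points. Hence **analytic constraints are of type $(p,\gamma)$ at each feasible point, for some $\gamma$ and all $p$.**

Let $\varphi_i(x;\cdot)$ be obtained from $\varphi$ by replacing each $c_j$ with its Taylor polynomial of degree $i$ at $x$. For constraints of type $(p,\gamma)$ there is $K\ge1$ such that, for $x,y\in B$, all $j$, and $i\in\{1,p\}$,

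$$\begin{gathered}\|\nabla f(x)\|\le K,\qquad \|\nabla c_j(x)\|\le K,\qquad \|\nabla c_j(x)-\nabla c_j(y)\|\le K\|x-y\|,\\ |\varphi(y)-\varphi_i(x;y)|\le K\|y-x\|^{i+1}.\end{gathered} \tag{3.4}$$

## 4 An Augmented Lagrangian method that leaves non-stationary points

In this section the order $p$ is fixed and $c$ is of class $C^p$. In the lemmas, the constraints are of type $(p,\gamma)$ at $x^*$. A trial point is obtained by moving along a direction and then restoring feasibility.

### 4.1 Restoration

Given $z\in\mathbb R^n$, $M\ge1$ and $N\in\mathbb N$, define $R(z,M,N)=y^N$, where

$$y^1\in\operatorname*{argmin}_y\ \varphi_p(z;y)+M\|y-z\|^{p+1}, \tag{4.1}$$

$$y^{i+1}=\operatorname*{argmin}_y\ \varphi_1(y^i;y)+M\|y-y^i\|^2,\qquad i=1,\dots,N-1. \tag{4.2}$$

Problem (4.2) is equivalent to a convex quadratic program, and so is (4.1) when $p=1$. With $D=\operatorname{dist}(z,\Omega)$, put

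$$\Delta_M(z)=\Big(1+\frac KM\Big)D+\frac{12}{\kappa\gamma}\big(2MD^{p+1}\big)^\gamma. \tag{4.3}$$

**Lemma 4.1.** *Let $M\ge K$, $\|z-x^*\|\le r/4$ and $\Delta_M(z)\le r/4$. Then $y=R(z,M,N)$ satisfies*

$$\|y-z\|\le\Delta_M(z)\qquad\text{and}\qquad\varphi(y)\le\frac{128M}{\kappa^2N}.$$

*Proof.* The hypotheses give $D\le r/4$ and $V:=2MD^{p+1}\le1$. Comparing $y^1$ with a feasible point nearest to $z$, which lies in $B$, we get

$$\varphi_p(z;y^1)+M\|y^1-z\|^{p+1}\le(K+M)D^{p+1}.$$

Hence $\|y^1-z\|\le(1+K/M)D$ and, by (3.4), $\varphi(y^1)\le V$.

Consider a step (4.2) from a point $y$ with $\|y-x^*\|\le r/2$ and $\varphi(y)\le V$. If $\varphi(y)=0$ the step is null, so assume that $\varphi(y)>0$. Let $\psi$ be the function minimized and $y^+$ its minimizer. Let $u$ be a global minimizer of $\varphi+4M\|\cdot-y\|^2$. Both $y^+$ and $u$ are within $\sqrt{\varphi(y)/M}\le\sqrt2D<r/2$ of $y$, so they lie in $B$.

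Put $\delta=\varphi(y)-\varphi(y^+)$. By (3.4), $\varphi(y^+)\le\psi(y^+)$. The strong convexity of $\psi$ then gives $\delta\ge M\|y^+-y\|^2$. Furthermore,

$$\varphi(y^+)\le\psi(u)\le\varphi(u)+2M\|u-y\|^2\qquad\text{and}\qquad\varphi(u)+4M\|u-y\|^2\le\varphi(y).$$

Therefore $\delta\ge2M\|u-y\|^2$ and $\delta\ge(\varphi(y)-\varphi(u))/2$. If $\varphi(u)\le\varphi(y)/2$, then $\delta\ge\varphi(y)/4$. Otherwise the optimality of $u$ and (3.3) give

$$8M\|u-y\|\ge s(u)\ge\kappa\varphi(y)^{1-\gamma}/2.$$

Since $\varphi(y)\le1$ and $\gamma\le1/2$, in both cases

$$\delta\ge\frac{\kappa^2}{128M}\,\varphi(y)^{2-2\gamma}. \tag{4.4}$$

By (4.4) and the concavity of $t\mapsto t^\gamma$,

$$\|y^+-y\|\le\frac{\delta}{\sqrt{M\delta}}\le\frac{12\,\delta}{\kappa\,\varphi(y)^{1-\gamma}}\le\frac{12}{\kappa\gamma}\big(\varphi(y)^\gamma-\varphi(y^+)^\gamma\big).$$

Summing these inequalities, we see by induction that $\|y^i-z\|\le\Delta_M(z)$ and $\varphi(y^i)\le V$ for all $i$. So the estimates apply to every step. Finally, by (4.4), each step increases $1/\varphi$ by at least $\kappa^2/(128M)$, and $1/\varphi(y^1)\ge1$. This gives the second bound. □

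### 4.2 Finding an edge of descent

There may be exponentially many edges, and the gradients at $x^*$ are known only approximately. The following procedure deals with both difficulties.

Given $x\in\mathbb R^n$, $\eta>0$ and $\omega\ge1$, let $J_\eta(x)=\{j:c_j(x)\ge-\eta\}$. For $Z\subset J_\eta(x)$ consider the strongly concave quadratic program

$$\begin{aligned}&\text{Maximize } && Q_x(d)=-\langle\nabla f(x),d\rangle-\tfrac12\|d\|^2-\tfrac\omega2\Big(\sum_{j\in J_\eta(x)}\langle\nabla c_j(x),d\rangle\Big)^2\\ &\text{subject to } && \langle\nabla c_j(x),d\rangle\le\eta\ \ (j\in J_\eta(x)),\qquad\langle\nabla c_j(x),d\rangle\ge-\eta\ \ (j\in Z).\end{aligned} \tag{4.5}$$

Start with $Z_0=\emptyset$. While $Z_i\ne J_\eta(x)$, obtain $Z_{i+1}$ by adding to $Z_i$ a new index for which the optimal value of (4.5) is largest. Let $\mathcal E(x,\eta,\omega)$ be the set of solutions of (4.5) for $Z_0,Z_1,\dots$. It has at most $q+1$ elements and costs at most $q^2+1$ quadratic programs.

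For the analysis, let $Q(d)=\langle w,d\rangle-\frac12\|d\|^2-\frac\omega2\langle b,d\rangle^2$. Denote by $\operatorname{val}(F)$ its maximum on a face $F$ and by $d_F$ the maximizer. Optimality along the ray through $d_F$ gives

$$\langle w,d_F\rangle=\|d_F\|^2+\omega\langle b,d_F\rangle^2=2\operatorname{val}(F),\qquad\|d_F\|\le K. \tag{4.6}$$

**Lemma 4.2.** *Every face $F$ contains an edge $F'$ with $\operatorname{val}(F')\ge\lambda\operatorname{val}(F)$, where $\lambda=\omega/(\omega+H^2)$.*

*Proof.* Write $d_F=d_0+d_1$ with $d_0\in E$ and $d_1\in F\cap E^\perp$. The function $Q$ is additive with respect to $E\oplus E^\perp$, so $Q(d_0)\ge0$ by maximality. If $d_1=0$, take $F'=E$.

Otherwise $\tau=-\langle b,d_1\rangle>0$ and $d_1\in\tau(F\cap\Pi)$. Some vertex $d_2$ of this polytope satisfies $\langle w,d_2\rangle\ge\langle w,d_1\rangle$. By (3.1), $\|d_2\|=\operatorname{dist}(d_2,E)\le H\tau$. Thus

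$$Q(\lambda d_2)\ge\lambda\langle w,d_1\rangle-\tfrac{\lambda^2}2(H^2+\omega)\tau^2=\lambda\big(\langle w,d_1\rangle-\tfrac\omega2\tau^2\big)\ge\lambda Q(d_1).$$

So $Q(d_0+\lambda d_2)\ge\lambda\operatorname{val}(F)$, and $F'=E+\mathbb R_+d_2$ is the required edge. □

**Lemma 4.3.** *Assume that $\alpha=\|P_Lw\|>0$ and $\omega\ge qH^2$. Put*

$$\beta=\frac{\alpha^2}{8\omega q^2K^2},\qquad\zeta=8\omega q^2K^3H\eta,\qquad\mathcal D=\{d_F: F\text{ is an edge},\ \langle w,d_F\rangle\ge\beta\}.$$

*Let $\zeta\le\beta/(12q)$, $x\in B$ and $J_\eta(x)=J$. Suppose that the gradients of $f$ and of each $c_j$ at $x$ are within $\eta/K$ of those at $x^*$. Then some element of $\mathcal E(x,\eta,\omega)$ is within $2\sqrt\zeta$ of the finite set $\mathcal D$.*

*Proof.* Fix $Z\subset J$ and $F=F_Z$. Let $\hat d$ solve (4.5), with optimal value $\hat Q$. We claim that

$$|\hat Q-\operatorname{val}(F)|\le\zeta\qquad\text{and}\qquad\|\hat d-d_F\|\le2\sqrt\zeta. \tag{4.7}$$

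Since $0$ is feasible in (4.5), $\langle\nabla Q_x(\hat d),\hat d\rangle\ge0$, which gives $\|\hat d\|\le K$. Put $W=\omega q^2K^3$. On $\mathbb B(0,K)$ we have $|Q_x-Q|\le\eta(1+\omega q^2K^2)\le2W\eta$, and $Q$ is Lipschitz with constant $3W$.

The vector $d_F$ is feasible in (4.5), so $\hat Q\ge\operatorname{val}(F)-\zeta/4$. By (3.1), $\tilde d=P_F\hat d$ satisfies $\|\tilde d-\hat d\|\le2H\eta\le\zeta/4$, and $\|\tilde d\|\le K$. Therefore

$$\operatorname{val}(F)\ge Q(\tilde d)\ge\hat Q-2W\eta-6WH\eta\ge\hat Q-\zeta\ge\operatorname{val}(F)-5\zeta/4.$$

Strong concavity gives $\|\tilde d-d_F\|^2\le5\zeta/2$. As $\zeta\le1$, (4.7) follows.

Evaluating $Q$ at the best multiple of $P_Lw$, we obtain

$$\operatorname{val}(L)\ge\frac{\alpha^2}{2(1+\omega\|b\|^2)}\ge2\beta.$$

Suppose that $F_{Z_i}$ is not an edge. The edge given by Lemma 4.2 is then a proper face of it, so it lies in $F_{Z_i\cup\{j\}}$ for some $j\in J\setminus Z_i$. By (4.7) and the choice of $Z_{i+1}$,

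$$\operatorname{val}(F_{Z_{i+1}})\ge\lambda\operatorname{val}(F_{Z_i})-2\zeta.$$

The chain ends at $E$, so it reaches a first edge $F$ after at most $q$ steps. Since $\lambda^q\ge(1+1/q)^{-q}>1/3$, we have $\operatorname{val}(F)\ge2\beta/3-2q\zeta\ge\beta/2$. By (4.6), $d_F\in\mathcal D$, and (4.7) completes the proof. □

### 4.3 The method and its limit points

The *trial set* $Y(x,N)$ consists of the points $R(x+td,M,N)$, where

- $M$, $\omega$ and $1/\eta$ range over the powers of two in $[1,N]$;
- $d\in\{-\nabla f(x)\}\cup\mathcal E(x,\eta,\omega)$;
- $t\in\{1/N,2/N,\dots,1\}$.

Computing it requires evaluations at $O(qN^2(1+\log N)^3)$ points, independently of $n$.

We insert these points into the safeguarded Augmented Lagrangian method of [1]. Assume that $f$ is bounded below, and let

$$\mathcal L_k(x)=f(x)+\frac{\rho_k}2\Big(\big\|h(x)+\bar\lambda^k/\rho_k\big\|^2+\big\|\max\{0,g(x)+\bar\mu^k/\rho_k\}\big\|^2\Big).$$

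**Algorithm 4.1.** Let $\rho_1\ge1$, $\theta>1$, $\tau\in(0,1)$ and $\varepsilon_k\downarrow0$. The estimates $\bar\lambda^k\in\mathbb R^m$ and $\bar\mu^k\in\mathbb R^l_+$ are chosen in fixed bounded sets. For $k=1,2,\dots$, choose a starting point $z$ and proceed as follows.

1. Find $x$ with $\mathcal L_k(x)\le\mathcal L_k(z)$ and $\|\nabla\mathcal L_k(x)\|\le\varepsilon_k$.
2. If some $y\in Y(x,\lceil\rho_k\rceil)$ satisfies $\mathcal L_k(y)<\mathcal L_k(x)-1/\rho_k$, set $z=y$ and return to Step 1. Otherwise set $x^k=x$.
3. Let $V_k=\max\{\|h(x^k)\|_\infty,\|\max\{g(x^k),-\bar\mu^k/\rho_k\}\|_\infty\}$. If $k=1$ or $V_k\le\tau V_{k-1}$, set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\theta\rho_k$.

Since $\mathcal L_k$ is bounded below, the point in Step 1 exists by Ekeland's principle, and Step 2 returns to Step 1 finitely many times. Every run is also a run of the method of [1], so the known guarantees for that method [2, 3, 4, 7] remain valid.

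If a feasible point $\bar x$ is known, one may choose $z$ with $\mathcal L_k(z)\le\mathcal L_k(\bar x)$. Then $\mathcal L_k(x^k)$ is bounded above, and all limit points are feasible.

**Theorem 4.4.** *Let $x^*$ be a feasible limit point of Algorithm 4.1 at which the constraints are of type $(p,\gamma)$.*

1. *If $(p+1)\gamma>1$, then $x^*$ is B-stationary. In particular, it is KKT under Guignard's condition.*
2. *If $(p+1)\gamma\le1$ and every edge direction $d$ satisfies*
$$\liminf_{t\downarrow0}\frac{\operatorname{dist}(x^*+td,\Omega)^{(p+1)\gamma}}t=0, \tag{4.8}$$
*then $x^*$ is KKT.*

*Proof.* All limits are taken along a subsequence with $x^k\to x^*$.

If $\{\rho_k\}$ is bounded, then $V_k\to0$. The multipliers $\bar\lambda^k+\rho_kh(x^k)$ and $\max\{0,\bar\mu^k+\rho_kg(x^k)\}$ are bounded. Those with $g_j(x^*)<0$ eventually vanish, because $\bar\mu_j^k/\rho_k\to0$. Passing to the limit in Step 1 shows that $x^*$ is KKT, and hence B-stationary.

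Suppose now that $\rho_k\to\infty$ and that the conclusion fails, so that $w\ne0$. We first find a power of two $M\ge K$ and a finite set $\mathcal D\subset\mathbb B(0,K)$ such that

$$\liminf_{t\downarrow0}\frac{\Delta_M(x^*+td)}t<\frac{\langle w,d\rangle}{\|w\|}\qquad\text{for all }d\in\mathcal D. \tag{4.9}$$

In case 1, some $u\in T$ has $\langle w,u\rangle>0$. After scaling $u$, we have $\|w-u\|<\|w\|$. Take $\mathcal D=\{w\}$ and $M$ with $(1+K/M)\|w-u\|<\|w\|$. Along a sequence $t\downarrow0$,

$$\operatorname{dist}(x^*+tw,\Omega)\le t\|w-u\|+o(t),$$

and the last term of (4.3) is $o(t)$. This proves (4.9).

In case 2, fix powers of two $M\ge K$ and $\omega\ge qH^2$, and take $\mathcal D$ from Lemma 4.3. The left-hand side of (4.9) is zero by (4.8), and the right-hand side is positive.

Let $d\in\mathcal D$ and $z=x^*+td$. Along a sequence that realizes the lower limit in (4.9), uniformly for $y\in\mathbb B(z,\Delta_M(z))$,

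$$f(y)-f(x^*)=-\langle w,y-x^*\rangle+o(t)\le-t\langle w,d\rangle+\|w\|\Delta_M(z)+o(t).$$

So there is $t_d\in(0,1)$ such that $z_d=x^*+t_dd$ satisfies $\|z_d-x^*\|<r/4$, $\Delta_M(z_d)<r/4$, and $f<f(x^*)$ on $\mathbb B(z_d,\Delta_M(z_d))$. By continuity and the finiteness of $\mathcal D$, there are $\varrho,\delta>0$ such that every $z$ within $\varrho$ of some $z_d$ satisfies the hypotheses of Lemma 4.1 and

$$f\le f(x^*)-\delta\quad\text{on }\mathbb B(z,\Delta_M(z)). \tag{4.10}$$

Let $N=\lceil\rho_k\rceil$. For large $k$, one of the directions $\hat d$ used in $Y(x^k,N)$ is within $\varrho/3$ of some $d\in\mathcal D$. In case 1 this is $-\nabla f(x^k)$. In case 2 it is given by Lemma 4.3, with $1/\eta$ a fixed and sufficiently large power of two. If $t$ is a grid point within $1/N$ of $t_d$, then for large $k$

$$\|x^k+t\hat d-z_d\|\le\|x^k-x^*\|+\|\hat d-d\|+K/N\le\varrho. \tag{4.11}$$

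By Lemma 4.1 and (4.10), $Y(x^k,N)$ contains a point $y$ with $f(y)\le f(x^*)-\delta$ and $\varphi(y)=O(1/\rho_k)$. The multiplier estimates are bounded, so $\mathcal L_k(y)\le f(y)+O(1/\rho_k)$. Step 2 now gives

$$f(x^k)\le\mathcal L_k(x^k)\le\mathcal L_k(y)+1/\rho_k\le f(x^*)-\delta+O(1/\rho_k),$$

which contradicts $f(x^k)\to f(x^*)$. □

**Corollary 4.5.**

1. *With $p=1$, every edge-regular feasible limit point of Algorithm 4.1 is KKT.*
2. *Let the constraints be analytic, and let iteration $k$ use the trial sets of all orders $p\le k$. Then every feasible limit point is B-stationary, and so is KKT under Guignard's condition.*

*Proof.* For $(p,\gamma)=(1,1/2)$, (4.8) says that $d\in T$. For analytic constraints, take $\gamma$ as in Section 3 and fix $p$ with $(p+1)\gamma>1$. The proof of Theorem 4.4 only needs the trial set of this order to be used for all large $k$. □

## 5 The threshold between polynomial and exponential cost

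A statement about limit points alone does not distinguish a method from exhaustive search. We now count the evaluations needed to leave a non-stationary point.

Fix $p\ge1$, $\gamma\in(0,1/2]$ and $\nu\ge1$. For $\Gamma\ge2$, let $\mathcal C_\Gamma$ be the class of problems, in any number of variables, with a distinguished feasible point $x^*$ such that:

- **(C1)** The constraints are of type $(p,\gamma)$ and $q\le\Gamma$. Inequalities (3.1), (3.3) and (3.4) hold with $H=K=\Gamma$ and $r=\kappa=1/\Gamma$. Moreover, $\nabla f$ is $\Gamma$-Lipschitz on $B$, and $c_j(x^*)\le-1/\Gamma$ for $j\notin J$.
- **(C2)** $\operatorname{dist}(x^*+d,\Omega)\le\Gamma\|d\|^\nu$ for every edge direction $d$ with $\|d\|\le1/\Gamma$.
- **(C3)** For every $t\in(0,1/\Gamma]$ there is $y\in\Omega\cap\mathbb B(x^*,t)$ with $f(y)\le f(x^*)-t/\Gamma$.

Condition (C3) says quantitatively that $x^*$ is not B-stationary. Condition (C2) is void for $\nu=1$, so no constraint qualification is assumed in that case.

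Decreasing $f$ is easy if feasibility is ignored. We therefore call $y$ an *escape of degree $\sigma$* if

$$f(y)<f(x^*)\qquad\text{and}\qquad\varphi(y)<\big(f(x^*)-f(y)\big)^\sigma. \tag{5.1}$$

An *evaluation* returns the values of $f$, $\nabla f$, $c$ and the derivatives of $c$ up to order $p$ at one point. Algorithms know $x^*$ and all the parameters. They may use randomization and unlimited computation between evaluations.

**Theorem 5.1.**

1. *Let $(p+1)\gamma\nu>1$. There is $a=a(p,\gamma,\nu)$ such that, for every problem in $\mathcal C_\Gamma$, every $x\in\mathbb B(x^*,\Gamma^{-a})$ and every $N\ge\Gamma^a$, the set $Y(x,N)$ contains a point $y$ with*
$$f(y)\le f(x^*)-\Gamma^{-a}\qquad\text{and}\qquad\varphi(y)\le\Gamma^a/N.$$
*Thus an escape of any fixed degree is found with a number of evaluations that is polynomial in $\Gamma$ and independent of the number of variables.*
2. *Let $(p+1)\gamma\nu\le1$. For each $n$ there are $2^n$ problems in $n+1$ variables that satisfy Guignard's condition at $x^*$ and belong to $\mathcal C_\Gamma$, with $\Gamma=O(n^{(p+1)/2})$, for which the following holds. Any algorithm limited to $k$ evaluations returns an escape of degree $(p+1)\nu$ with probability at most $(k+1)2^{-n}$ on at least one of them.*

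*Proof of part 1.* Call a positive number *moderate* if it lies in $[\Gamma^{-a'},\Gamma^{a'}]$ for some $a'$ that depends only on $(p,\gamma,\nu)$. Letting $t\downarrow0$ in (C3) gives $\|w\|\ge\alpha\ge1/\Gamma$.

We first find a finite set $\mathcal D\subset\mathbb B(0,\Gamma)$ and moderate numbers $M$, $\beta'\le1$ and $t_0$ such that

$$\|w\|\,\Delta_M(x^*+td)\le t\big(\langle w,d\rangle-\beta'\big)\qquad\text{for } d\in\mathcal D,\ 0<t\le t_0. \tag{5.2}$$

Write $D=\operatorname{dist}(x^*+td,\Omega)$, and take a power of two $M\in[8\Gamma^5,16\Gamma^5]$.

Suppose that $(p+1)\gamma>1$, and let $\mathcal D=\{w\}$. For $t\le1/(2\Gamma)$, apply (C3) with radius $t/\Gamma$. Since $\nabla f$ is $\Gamma$-Lipschitz, the resulting point $y$ satisfies $\langle w,y-x^*\rangle\ge3t/(4\Gamma^2)$. Hence

$$D^2\le\|tw-(y-x^*)\|^2\le t^2\Big(\|w\|^2-\frac1{2\Gamma^2}\Big),\qquad\text{so}\qquad\|w\|D\le t\Big(\|w\|^2-\frac1{4\Gamma^2}\Big).$$

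Also $\|w\|DK/M\le t/(8\Gamma^2)$. The last term of (4.3) is at most a moderate multiple of $t^{(p+1)\gamma}$. So (5.2) holds with $\beta'=1/(16\Gamma^2)$ and a moderate $t_0$.

Suppose that $(p+1)\gamma\le1$. Take a power of two $\omega\in[\Gamma^3,2\Gamma^3]$, and let $\beta$ and $\mathcal D$ be as in Lemma 4.3. Then $\beta$ is moderate. By (C2), $D\le\Gamma(\Gamma t)^\nu$ for $t\le\Gamma^{-2}$. Thus $\Delta_M(x^*+td)$ is at most a moderate multiple of $t^{(p+1)\gamma\nu}$, and (5.2) holds with $\beta'=\beta/2$ and a moderate $t_0$.

In both cases, let $t=\min\{t_0,\ \beta'/(8\Gamma^3)\}$ and $z_d=x^*+td$. By (5.2), $\|z_d-x^*\|$ and $\Delta_M(z_d)$ are at most $\Gamma t\le r/8$. On $\mathbb B(z_d,\Delta_M(z_d))$ we have

$$f\le f(x^*)-\beta't+2\Gamma^3t^2\le f(x^*)-\beta't/2.$$

On $B$, the function $\Delta_M$ is Hölder continuous with exponent $\min\{1,(p+1)\gamma\}$ and a moderate constant. So there is a moderate $\varrho$ such that $\|z-z_d\|\le\varrho$ implies

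$$\|z-z_d\|+|\Delta_M(z)-\Delta_M(z_d)|\le\beta't/(4\Gamma).$$

Such points $z$ satisfy the hypotheses of Lemma 4.1, and also (4.10) with $\delta=\beta't/4$.

It remains to obtain (4.11) with $x$ in place of $x^k$. In the first case, $\|\nabla f(x)+w\|\le\Gamma\|x-x^*\|$. In the second, choose a moderate power of two $1/\eta\ge2\Gamma$ with $\zeta\le\beta/(12q)$ and $2\sqrt\zeta\le\varrho/3$. By (C1), Lemma 4.3 applies whenever $\|x-x^*\|\le\eta/\Gamma^2$.

Hence (4.11) holds, and $M$, $\omega$ and $1/\eta$ belong to the grid, once $\|x-x^*\|$ and $1/N$ are below moderate bounds. Lemma 4.1 then gives the required point. It is an escape of degree $\sigma$ if $N>\Gamma^{a(1+\sigma)}$. □

*Proof of part 2.* Let $\sigma=(p+1)\nu\ge2$. Fix a non-decreasing $C^\infty$ function $\chi$ with $\chi(\tau)=\tau$ for $\tau\le1/2$ and $\chi(\tau)=1$ for $\tau\ge1$. The variables are $x=(t,y)\in\mathbb R\times\mathbb R^n$, and $x^*=0$. For $u\in\{2,5\}^n$ define

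$$c^u(t,y)=\begin{cases}t^\sigma\,\chi\big(\|y/t^\nu-u\|^2\big),&t>0,\\ 0,&t\le0.\end{cases}$$

Problem $u$ is to minimize $-t$ subject to $c^u\le0$ and $t\ge0$. When $\nu>1$ we add the constraints $y\ge0$. The feasible set consists of the curve $\{(t,t^\nu u):t>0\}$ and the points $(0,y)$ allowed by the sign constraints. The *horns*

$$U_u=\{(t,y):\ t>0,\ \|y/t^\nu-u\|\le1\}$$

are pairwise disjoint and lie in the open positive orthant. Outside $U_u$ we have $c^u=t_+^\sigma$. We verify the hypotheses on the unit ball, with implied constants that depend only on $p$ and $\nu$.

*Smoothness.* On $U_u$, the derivative of order $i$ of $(t,y)\mapsto y/t^\nu$ has norm $O(\sqrt n\,t^{-i\nu})$. The derivatives of $\chi(\|\cdot\|^2)$ are bounded independently of $n$. By the product and chain rules, for $t>0$ and $i\le p+1$, the derivative of order $i$ of $c^u$ has norm $O(n^{i/2}t^{\sigma-i\nu})$.

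For $i\le p$ this tends uniformly to zero as $t\downarrow0$, and for $i=p+1$ it is bounded. So $c^u$ has Lipschitz derivatives of order $p$, its derivatives up to order $p$ vanish on $\{t\le0\}$, and (3.4) holds with $K=O(n^{(p+1)/2})$.

*Geometry.* All constraints are active, $q\le n+2$, and (3.1) holds with $H=\sqrt{n+1}$. The feasible curve gives (C3).

If $\nu=1$, then $L=\{t\ge0\}$ is the convex hull of $T=\Omega$, and (C2) is void. If $\nu>1$, then $L$ is the non-negative orthant. Its edges in $\{t=0\}$ are feasible, and $\operatorname{dist}((t,0),\Omega)\le5\sqrt n\,t^\nu$. So (C2) holds and all edges lie in $T$. In both cases Guignard's condition holds.

*The Łojasiewicz inequality.* Since $\varphi\le1$ and $\gamma\le1/\sigma$, it suffices to treat $\gamma=1/\sigma$. Let $x$ be infeasible.

If $x\notin U_u$, take $\xi$ with all $y$-components equal to $\varphi(x)$. Let its $t$-component be $\varphi(x)$ if $t\le0$ and $-\varphi(x)^\gamma$ if $t>0$. Then (3.2) applies, and $\|\xi\|\le\sqrt{n+1}\,\varphi(x)^\gamma$.

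If $x\in U_u$, only $c^u$ is violated. Put $z=y/t^\nu-u$. If $\|z\|^2\le1/2$, then

$$s(x)\ge\|\nabla_yc^u\|=2t^{\sigma-\nu}\|z\|\ge t^{\sigma-1}\|z\|^{2-2\gamma}=\varphi(x)^{1-\gamma}.$$

If $\|z\|^2>1/2$, then $t\le(2\varphi(x))^\gamma$. The vector $\xi=-(t,\nu y)$ satisfies $\langle\nabla c^u,\xi\rangle=-\sigma\varphi(x)$ and $\|\xi\|=O(\sqrt n\,t)$, so (3.2) applies again. Thus (3.3) holds with $1/\kappa=O(\sqrt n)$.

*Counting.* Outside $U_u$, a point with $t>0$ has $\varphi\ge t^\sigma$. Hence every escape of degree $\sigma$ lies in $U_u$.

Fix the random choices of the algorithm and run it with $t_+^\sigma$ in place of $c^u$. Its $k$ evaluation points and its output meet at most $k+1$ horns. For every other $u$, the run on problem $u$ is identical, and it fails. Averaging over the random choices and over $u$ finishes the proof. □

Part 1 counts evaluations, and for $p\ge2$ it does not bound the work spent on (4.1). The next theorem shows that some hard computation is unavoidable if general polynomial constraints are to be covered.

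**Theorem 5.2.** *Consider problems with a linear objective, polynomial constraints of degree at most three, a compact feasible set that contains the origin, and Abadie's condition at every feasible point. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for all such problems, a point at distance less than $1/2$ from a KKT point.*

*Proof.* It is NP-complete to decide whether $Au=\mathbf 1$ has a solution $u\in\{0,1\}^n$, given a zero-one matrix $A$ (exact cover [17]). Consider the minimization of $-t$ subject to

$$0\le t\le1,\qquad Ay=t^2\mathbf 1,\qquad 0\le y_i\le t^2,\qquad y_i(t^2-y_i)\le0\quad(i=1,\dots,n).$$

Suppose that a solution exists. Then $\Omega$ is the union of the arcs $\{(t,t^2u):0\le t\le1\}$ over all solutions $u$.

At the origin, $L=\mathbb R_+\times\{0\}=T$. At $(t,t^2u)$ with $t>0$, the linearizations of the $i$-th product and of the active bound on $y_i$ force $d_{y_i}=2tu_id_t$. So $L$ is the tangent line to the arc, or the tangent half-line if $t=1$. Hence Abadie's condition holds everywhere, and the KKT points are exactly the points $(1,u)$.

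Running the algorithm for its polynomial time bound, rounding the output and checking it would therefore decide exact cover. □

## 6 Relations with other constraint qualifications

### 6.1 All strict constraint qualifications imply Abadie's condition

Theorems 6.4 and 6.5 of the preprint of [6] treat CAKKT and LAGP. We use the same final step to reach every condition of the form described in Section 2.

**Theorem 6.1.** *Suppose that some sequential optimality condition implies KKT at $x^*\in\Omega$ for every continuously differentiable objective. Then $N_\Omega(x^*)\subset L^\circ$, and Abadie's condition holds.*

*Proof.* By [25, Theorem 6.11], for each $v\in\widehat N_\Omega(y)$ there is a $C^1$ function that has gradient $-v$ at $y$ and is minimized over $\Omega$ at $y$.

Let $v\in N_\Omega(x^*)$. Take feasible points $y^k\to x^*$ and $v^k\in\widehat N_\Omega(y^k)$ with $v^k\to v$. If $y^k=x^*$ infinitely often, the cited result gives $v^k\in L^\circ$ for these $k$, so $v\in L^\circ$. Otherwise we may assume that $0<\|y^{k+1}-x^*\|\le\|y^k-x^*\|/4$.

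Let $f_k$ be the function associated with $(y^k,v^k)$, normalized by $f_k(y^k)=0$. Put

$$e_k(x)=f_k(x)+\langle v,x-y^k\rangle,\qquad\delta_k=\|v-v^k\|+1/k.$$

Choose $0<r_k\le\|y^k-x^*\|/4$ such that $\|\nabla e_k\|\le\delta_k$ on $\mathbb B(y^k,r_k)$. These balls are disjoint, and $|e_k|\le\delta_kr_k$ on them. Let $\psi$ be a smooth function supported in the unit ball and equal to one near the origin. Define

$$f(x)=-\langle v,x\rangle+\sum_k\psi\Big(\frac{x-y^k}{r_k}\Big)e_k(x).$$

The terms have disjoint supports and $C^1$ norms $O(\delta_k)$. So $f$ is $C^1$ and $\nabla f(x^*)=-v$. Near $y^k$, the difference $f-f_k$ is constant, so $y^k$ is a local minimizer. By (2.1) and the hypothesis, $v\in L^\circ$.

Finally, $L\subset N_\Omega(x^*)^\circ\subset T$, where the last inclusion is [25, Theorems 6.26 and 6.28]. □

### 6.2 Error bounds and complementarity constraints

Let $\mathcal P$ be a set of pairs of distinct indices, and consider the system

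$$h(x)=0,\qquad g(x)\le0,\qquad g_i(x)g_j(x)\le0\quad(\{i,j\}\in\mathcal P), \tag{6.1}$$

where $h$ and $g$ have locally Lipschitz gradients. The vector $c$ now includes the products.

Given a feasible $x^*$, let $I$ be the set of indices $i$ that occur in a pair and satisfy $g_i(x^*)=0$. Let $I_0\subset I$ consist of those paired with some $j$ such that $g_j(x^*)<0$. Put $\Omega_Z=\{x:h(x)=0,\ g(x)\le0,\ g_Z(x)=0\}$. We say that *piecewise error bounds* hold if there is $\vartheta\ge1$ such that, for $x$ near $x^*$ and $I_0\subset Z\subset I$,

$$\operatorname{dist}(x,\Omega_Z)\le\vartheta\max\big\{\|h(x)\|_\infty,\ \|\max\{0,g(x)\}\|_\infty,\ \|g_Z(x)\|_\infty\big\}. \tag{6.2}$$

This is true for affine $h$ and $g$ [15]. It is also true under MPCC-MFCQ and MPCC-LICQ, because each system $\Omega_Z$ then satisfies the Mangasarian-Fromovitz condition, which implies a local error bound [24]. For $\mathcal P=\emptyset$, (6.2) is the usual error bound condition.

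**Theorem 6.2.** *Under piecewise error bounds, $x^*$ is edge-regular for (6.1) if and only if Guignard's condition holds.*

*Proof.* By Proposition 3.1, it suffices to prove that $T+E\subset T$ and that (3.3) holds with $\gamma=1/2$.

Near $x^*$, the set $\Omega$ is the union of the sets $\Omega_Z$ for which $I_0\subset Z\subset I$ and $Z$ meets every pair. By (6.2), the tangent cone of each $\Omega_Z$ equals its linearized cone, which is invariant under translations by $E$. So $T+E\subset T$.

Now let $x$ be infeasible and write $\varphi=\varphi(x)$. All estimates below are for $x\to x^*$. For $i\in I_0$ we have $|g_i(x)|=O(\varphi)$. By (6.2), there is $\xi_1$ with

$$x+\xi_1\in\Omega_{I_0},\qquad\|\xi_1\|=O(\varphi).$$

Let $G=4K\vartheta$. Among the $|I|+1$ intervals $(G^k\sqrt\varphi,G^{k+1}\sqrt\varphi]$, $0\le k\le|I|$, there is one, say $(\delta,G\delta]$, that contains none of the numbers $|g_i(x)|$, $i\in I$. The set $Z=\{i\in I:|g_i(x)|\le\delta\}$ contains $I_0$. By (6.2), there is $\xi_2$ with

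$$x+\xi_2\in\Omega_Z\subset\Omega_{I_0},\qquad\|\xi_2\|\le\vartheta\delta=O(\sqrt\varphi).$$

Let $\tilde c$ be a component of $c$ with $\tilde c(x)=\varphi$. There are two cases.

1. $\tilde c$ is not a product with both indices in $I$. Then $\tilde c\le0$ on $\Omega_{I_0}$, and Taylor's formula gives
$$\langle\nabla\tilde c(x),\xi_1\rangle\le-\varphi+O(\varphi^2),\qquad\langle\nabla\tilde c(x),\xi_2\rangle\le O(\varphi).$$
2. $\tilde c=g_ig_j$ with $i,j\in I$. Then $\nabla\tilde c(x)\to0$, so $\langle\nabla\tilde c(x),\xi_1\rangle=o(\varphi)$. We may assume that $|g_i(x)|\le\sqrt\varphi$. Then $i\in Z$, and
$$g_j(x)\langle\nabla g_i(x),\xi_2\rangle=g_j(x)\big(-g_i(x)+O(\varphi)\big)=-\varphi+o(\varphi).$$
If $j\in Z$, the same estimate holds for $g_i(x)\langle\nabla g_j(x),\xi_2\rangle$. If $j\notin Z$, then $|g_j(x)|>G\delta$, and this term is at most $|g_i(x)|K\vartheta\delta\le\varphi/4$. In either event, $\langle\nabla\tilde c(x),\xi_2\rangle\le-3\varphi/4+o(\varphi)$.

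Thus, for a sufficiently large constant $C$ and all $x$ close enough to $x^*$, the vector $\xi=C\xi_1+2\xi_2$ satisfies the hypothesis of (3.2). Since $\|\xi\|=O(\sqrt\varphi)$, (3.3) follows with $\gamma=1/2$. □

For an MPCC written as (6.1), KKT is equivalent to strong stationarity, and MPCC-LICQ implies Guignard's condition [13]. Corollary 4.5 therefore shows that **Algorithm 4.1 with $p=1$ has strongly stationary feasible limit points under MPCC-LICQ**, and more generally under (6.2) and Guignard's condition. No second-order condition or strict complementarity is needed.

Taking $\mathcal P=\emptyset$ shows that, for locally Lipschitz gradients, the error bound condition implies edge-regularity. The origin in (2.2) is edge-regular and violates Abadie's condition. By Theorem 6.1, edge-regularity is thus a constraint qualification that is not strict for any sequential optimality condition.

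## 7 Final remarks

Sequential optimality conditions must accept every local minimizer, and for this reason their strict constraint qualifications cannot be weaker than Abadie's condition. Algorithms have no such obligation. On the classes $\mathcal C_\Gamma$, leaving a non-stationary point has polynomial evaluation cost exactly when $(p+1)\gamma\nu>1$. This is a worst-case statement, and particular families on the other side of the threshold may still be easy.

The grids that define the trial set were chosen for the proofs. We have not optimized the exponent in Theorem 5.1 or tested the method numerically. A practical code would probably compute trial points only when the multiplier estimates become large.

Some simple systems satisfy Guignard's condition although their edges are not tangent. An example is $x_1x_2=0$ without sign constraints, which Theorem 4.4 covers with $p=2$ but not with $p=1$. It would be useful to know which systems of this kind can be handled with convex subproblems alone, and what replaces the edges for non-polyhedral cone constraints.

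## References

[1] Andreani, R., E. G. Birgin, J. M. Martínez, M. L. Schuverdt. On Augmented Lagrangian methods with general lower-level constraints, *SIAM Journal on Optimization* 18, pp. 1286-1309, 2007.

[2] Andreani, R., N. S. Fazzio, M. L. Schuverdt, L. D. Secchin. A sequential optimality condition related to the quasi-normality constraint qualification and its algorithmic consequences, *SIAM Journal on Optimization* 29, pp. 743-766, 2019.

[3] Andreani, R., G. Haeser, L. M. Mito, A. Ramos, L. D. Secchin. On the best achievable quality of limit points of augmented Lagrangian schemes, *Numerical Algorithms* 90, pp. 851-877, 2022.

[4] Andreani, R., G. Haeser, R. W. Prado, L. D. Secchin. Primal-dual global convergence of an augmented Lagrangian method under the error bound condition, *Optimization Online*, 2025, revised 2026.

[5] Andreani, R., J. M. Martínez, A. Ramos, P. J. S. Silva. A cone-continuity constraint qualification and algorithmic consequences, *SIAM Journal on Optimization* 26, pp. 96-110, 2016.

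[6] Andreani, R., J. M. Martínez, A. Ramos, P. J. S. Silva. Strict constraint qualifications and sequential optimality conditions for constrained optimization, *Mathematics of Operations Research* 43, pp. 693-717, 2018. Preprint of November 12, 2015.

[7] Andreani, R., J. M. Martínez, B. F. Svaiter. A new sequential optimality condition for constrained optimization and algorithmic consequences, *SIAM Journal on Optimization* 20, pp. 3533-3554, 2010.

[8] Birgin, E. G., J. M. Martínez. Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity, arXiv:2611.08404, 2026.

[9] Bolte, J., A. Daniilidis, A. S. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, *SIAM Journal on Optimization* 17, pp. 1205-1223, 2007.

[10] Bolte, J., E. Pauwels. Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs, *Mathematics of Operations Research* 41, pp. 442-465, 2016.

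[11] Cartis, C., N. I. M. Gould, Ph. L. Toint. *Evaluation Complexity of Algorithms for Nonconvex Optimization*, SIAM, Philadelphia, 2022.

[12] Fang, H., S. Leyffer, T. Munson. A pivoting algorithm for linear programming with linear complementarity constraints, *Optimization Methods and Software* 27, pp. 89-114, 2012.

[13] Flegel, M. L., C. Kanzow. On the Guignard constraint qualification for mathematical programs with equilibrium constraints, *Optimization* 54, pp. 517-534, 2005.

[14] Gould, F. J., J. W. Tolle. A necessary and sufficient qualification for constrained optimization, *SIAM Journal on Applied Mathematics* 20, pp. 164-172, 1971.

[15] Hoffman, A. J. On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards* 49, pp. 263-265, 1952.

[16] Izmailov, A. F., M. V. Solodov, E. I. Uskov. Global convergence of augmented Lagrangian methods applied to optimization problems with degenerate constraints, including problems with complementarity constraints, *SIAM Journal on Optimization* 22, pp. 1579-1606, 2012.

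[17] Karp, R. M. Reducibility among combinatorial problems. In: *Complexity of Computer Computations*, Plenum, New York, pp. 85-103, 1972.

[18] Kuo, T.-C. Characterizations of v-sufficiency of jets, *Topology* 11, pp. 115-131, 1972.

[19] Levin, E., J. Kileel, N. Boumal. Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy, *Mathematical Programming* 199, pp. 831-864, 2023.

[20] Martínez, J. M., E. A. Pilotta. Inexact restoration algorithm for constrained optimization, *Journal of Optimization Theory and Applications* 104, pp. 135-163, 2000.

[21] Nemirovski, A. S., D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[22] Nurkanović, A., S. Leyffer. A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints, arXiv:2501.13835, 2025.

[23] Olikier, G., I. Waldspurger. Projected gradient descent accumulates at Bouligand stationary points, *SIAM Journal on Optimization* 35, 2025.

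[24] Robinson, S. M. Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems, *SIAM Journal on Numerical Analysis* 13, pp. 497-513, 1976.

[25] Rockafellar, R. T., R. J.-B. Wets. *Variational Analysis*, Springer, Berlin, 1998.
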